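# STRONG AND ALMOST EVERYWHERE CONVERGENCE OF A FORWARD-BACKWARD SPLITTING METHOD WITH HYSTERESIS IN UNIFORMLY CONVEX SPACES $L^p(\Omega;X)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce a correction step, modelled on mechanical hysteresis, which makes forward-backward splitting converge without an anchor term or hybrid projections. Let $E=L^p(\Omega;X)$, where $1<p<\infty$ and $X$ is uniformly convex. This includes every uniformly convex Banach space. If $B$ is m-accretive, $I-\mu A$ is nonexpansive and $A+B$ has a zero, then the corrected iterates with constant step $\mu$ converge to a zero in norm and almost everywhere, and satisfy a maximal inequality. No smoothness of the norm and no order property of the operators is assumed. In scalar $L^p$ the correction amounts to a pointwise relaxation parameter arbitrarily close to $1$, and the averaged method converges linearly under metric subregularity. In contrast, no deterministic method in $L^2$ that stays in the span of the computed gradients converges almost everywhere to the minimizer for all solvable convex quadratic problems.

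**Key Words and Phrases:** Accretive operator, forward-backward splitting, hysteresis, strong convergence, almost everywhere convergence, maximal inequality.

**2020 Mathematics Subject Classification:** 47H06, 47H09, 47J25, 47J40, 65K15.

## 1. Introduction

Let $X$ be a real uniformly convex Banach space, let $\Omega$ be a $\sigma$-finite measure space, and put $E=L^p(\Omega;X)$ with $1<p<\infty$. In the *abstract case*, $\Omega$ is one point of mass $1$ and $E=X$. In the *scalar case*, $X=\mathbb R$ and $E=L^p(\Omega)$. Let $B:E\to2^E$ be m-accretive, and let $A:E\to E$ be such that $I-\bar\mu A$ is nonexpansive for some $\bar\mu>0$. We consider the problem of finding $x\in E$ with

$$0\in Ax+Bx, \tag{1.1}$$

and assume that its solution set $\Theta$ is nonempty.

The forward-backward method for (1.1) need not converge in norm, even in Hilbert space (see [9, 11]). Neither inertial extrapolation nor Cesàro averaging repairs this by itself (see [8, 5]). There are two standard remedies. Hybrid methods project the starting point onto auxiliary sets $C_n\cap Q_n$ (see [4]), which in Banach space may involve closed convex hulls [18]. Halpern and viscosity methods pull each iterate towards an anchor with a weight $\alpha_n$, where $\alpha_n\to0$ and $\sum\alpha_n=\infty$ (see [10, 22, 17, 24]). Abass, Izuchukwu, Mewomo and Dong [1] sought a fast, strongly convergent method for (1.1) that avoids $C_n$ and $Q_n$, and proposed an inertial scheme of the second kind.

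**Remark 1.1.** The anchor has a price. The convergence proofs in [1, 17, 24] use smoothness of the norm. Linear convergence is also lost: for $E=\mathbb R$, $A=I$ and $B=0$, the scheme of [1] with $f\equiv1$, $x_1=0$, $\theta_n=0$, $\mu_n=1$ and $\lambda_n=\beta_n=\frac12$ has error $x_{n+1}\ge\frac34\alpha_n$.

Moreover, when the unknown is a function, norm convergence does not imply that its computed values settle at any point. Almost everywhere convergence holds for ergodic averages of positive linear contractions of $L^p$ [3]. It fails for general linear contractions of $L^2$ [7] and for Cesàro means of order-preserving nonlinear mappings [15]. Positive nonlinear results such as [25] require order preservation.

We propose a third remedy. Given the point $y_n$ produced by an algorithm at $x_n$, we take as the next iterate a point $x_{n+1}$ with $\|x_{n+1}-y_n\|\le\varepsilon\|x_{n+1}-x_n\|$, where $\varepsilon\in(0,\frac14]$ is fixed. The rule which selects it does not involve $A$, $B$, $p$ or the measure. Our contribution has three parts.

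First, whenever $\|y_n-q\|\le\|x_n-q\|$ for some fixed $q$, up to summable errors, the corrected sequence converges in norm and almost everywhere and satisfies a maximal inequality (Theorem 3.4). This gives a method for (1.1) (Theorem 3.5). In the scalar case its simplest form is

$$x_{n+1}=x_n+\beta_n\big(J_\mu^B(x_n-\mu Ax_n)-x_n\big),\qquad \frac1{1+\varepsilon}\le\beta_n(\omega)\le1. \tag{1.2}$$

Second, the correction is compatible with fast convergence. In the scalar case, and in the abstract case with $\varepsilon\le\frac1{66}$, the averaged method without inertia converges linearly under metric subregularity (Theorem 3.7). A restarted variant has residual $O(1/N)$ after $N$ evaluations (Corollary 3.9).

Third, pointwise coefficients cannot be replaced by scalar ones. In $L^2$, no deterministic choice of scalar coefficients guarantees almost everywhere convergence to a solution, even for convex quadratic problems (Theorem 4.2).

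The correction is a discrete Prandtl–Ishlinskii operator. Such operators and their energy inequalities are classical in hysteresis theory [13, 14]. Adly and Attouch [2] used dry friction to obtain iterates of finite length in Hilbert space, with a limit that is an approximate critical point. Here the friction acts on auxiliary points, and the limit is an exact solution. Our variation estimate has the form of those of Lépingle [16] and Bourgain [6]. To our knowledge, the convergence principle and its consequences for (1.1) are new.

The method stores at most $1+\log_2n$ auxiliary vectors at step $n$ and solves a contractive equation that needs no evaluation of $A$ or $B$. Its limit is some solution, not a prescribed one such as the sunny nonexpansive retraction of an anchor.

## 2. Preliminaries

We write $|\cdot|$ for the norm of $X$ and $\|\cdot\|$ for that of $E$. The resolvent $J_\mu^B=(I+\mu B)^{-1}$ of an m-accretive operator is nonexpansive on $E$, and the graph of $B$ is norm closed. For $0<\mu\le\bar\mu$, the mapping $I-\mu A$ is a convex combination of $I$ and $I-\bar\mu A$. Hence $J_\mu^B(I-\mu A)$ is nonexpansive, and its fixed point set is $\Theta$.

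**Remark 2.1.** Suppose, as in [1, Remark 2.2], that $\|x+h\|^2\le\|x\|^2+2\langle h,j(x)\rangle+c\|h\|^2$, where $j$ is the normalized duality mapping. If $A$ is $\rho$-inverse strongly accretive, then

$$\|(I-\mu A)x-(I-\mu A)y\|^2\le\|x-y\|^2-\mu(2\rho-c\mu)\|Ax-Ay\|^2,$$

so our assumption holds with $\bar\mu=2\rho/c$. In scalar $L^p$ with $p\ge2$, one can take $c=p-1$. For $p<2$, our assumption holds when $A$ is inverse strongly accretive of order $p$ (see [17]).

Let $\delta$ be the modulus of convexity of $X$. We say that $X$ has *power type* $\sigma$ if $\inf_{0<t\le2}\delta(t)/t^\sigma>0$. The next lemma is standard (compare [26]).

**Lemma 2.2.** *There is a nondecreasing function $\eta:[0,2]\to[0,\infty)$, positive on $(0,2]$ and depending only on $X$ and $p$, such that*

$$\frac{|a|^p+|b|^p}2-\Big|\frac{a+b}2\Big|^p\ge R^p\,\eta\Big(\frac{|a-b|}R\Big)\qquad(R>0,\ |a|,|b|\le R). \tag{2.1}$$

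*If $X$ has power type $\sigma\ge\max\{p,2\}$, then $\eta(t)$ can be taken to be a positive multiple of $t^\sigma$.*

*Proof.* Denote the left side by $\Delta$ and put $t=|a-b|$. Suppose first that $|a|=1$ and $|b|=\beta\le1$. If $1-\beta\ge t/4$, then

$$\Delta\ge\frac{1+\beta^p}2-\Big(\frac{1+\beta}2\Big)^p\ge c_p(1-\beta)^2\ge\frac{c_pt^2}{16}$$

for some $c_p>0$. Otherwise $\beta>\frac12$ and $|\beta a-b|\ge t/2$, so that

$$\Big|\frac{a+b}2\Big|\le\frac{1-\beta}2+\beta\big(1-\delta(t/2)\big)\le\frac{1+\beta}2\Big(1-\frac{\delta(t/2)}2\Big).$$

This gives $\Delta\ge\delta(t/2)/4$. In both cases $\Delta\ge\eta_0(t):=\min\{c_pt^2/16,\ \delta(t/2)/4\}$.

In general we may assume $R=1$ and $t>0$. Then $s=\max\{|a|,|b|\}$ lies in $[t/2,1]$, and $\Delta\ge s^p\eta_0(t/s)\ge(t/2)^p\eta_0(t)$. Under the power type assumption, $s^p\eta_0(t/s)\ge cs^{p-\sigma}t^\sigma\ge ct^\sigma$ for some $c>0$. $\square$

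For $t,c\in X$ and $r\ge0$, define

$$e(t;c,r)=\begin{cases}\Big(1-\dfrac r{|t-c|}\Big)(t-c),&|t-c|>r,\\[4pt]0,&|t-c|\le r.\end{cases} \tag{2.2}$$

This is the displacement which drags $c$ towards $t$ until their distance is at most $r$. The mapping $e$ is jointly continuous. It is $3$-Lipschitz in $t$, because the radial retraction onto a ball is $2$-Lipschitz.

The following estimate is due, in essence, to Sabach and Shtern [23].

**Lemma 2.3.** *Let $T:E\to E$ be nonexpansive and $Tq=q$. Put $z_0=x$ and $z_i=\frac2{i+2}x+\frac i{i+2}Tz_{i-1}$. Then $\|z_i-q\|\le\|x-q\|$ and $\|z_i-Tz_i\|\le8\|x-q\|/(i+3)$.*

*Proof.* Put $R=\|x-q\|$. The first claim follows by induction and gives $\|x-Tz_i\|\le2R$. Hence $\|z_1-z_0\|\le2R/3$ and

$$\|z_{i+1}-z_i\|\le\frac{i+1}{i+3}\|z_i-z_{i-1}\|+\frac{4R}{(i+2)(i+3)}.$$

By induction, $\|z_{i+1}-z_i\|\le4R/(i+3)$. Also $\|z_{i+1}-Tz_i\|\le4R/(i+3)$. $\square$

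**Lemma 2.4.** [19] *There is a sequence $\{f_j\}$ of nonzero, pairwise orthogonal functions in $L^2[0,1]$ such that $\sum\|f_j\|^2<\infty$ and $\sum f_j$ diverges almost everywhere.*

## 3. Main results

Fix $0<\varepsilon\le\frac14$ and put $w_k=\frac1{(k+1)(k+2)}$ for $k\ge0$, so that $\sum w_k=1$. We first define the correction for sequences in $X$.

Let $x_1\in X$. At step $n$ we receive a point $y_n\in X$, which may depend on the past. The auxiliary point of level $k$ is created at step $2^k$, with $c_{k,2^k}=x_{2^k}$. For the levels $k\ge0$ with $2^k\le n$, set

$$\begin{cases}
D_n=\max_{1\le i\le n}|x_i-x_1|,\qquad r_{k,n}=2^{-k-2}D_n;\\[2pt]
x_{n+1}+\varepsilon\sum_{2^k\le n}w_k\,e(x_{n+1};c_{k,n},r_{k,n})=y_n;\\[2pt]
c_{k,n+1}=c_{k,n}+e(x_{n+1};c_{k,n},r_{k,n}).
\end{cases} \tag{3.1}$$

Since $3\varepsilon<1$, the contraction principle determines $x_{n+1}$ uniquely. When $X=\mathbb R$, the equation is piecewise linear and can be solved exactly. We write

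$$e_{k,n}=e(x_{n+1};c_{k,n},r_{k,n})=\tau_{k,n}(x_{n+1}-c_{k,n}),\qquad L_{k,n}=|x_{n+1}-c_{k,n}|,$$

where $\tau_{k,n}\in[0,1]$, and $\tau_{k,n}=0$ if $e_{k,n}=0$. If $e_{k,n}\ne0$, then $L_{k,n}=|e_{k,n}|+r_{k,n}$ and $|x_{n+1}-c_{k,n+1}|=r_{k,n}$.

**Lemma 3.1.** *Let $\{x_n\}\subset X$ be generated by (3.1). Then*

(i) *$c_{k,n}\in\operatorname{conv}\{x_1,\dots,x_n\}$ and $|x_n-c_{k,n}|\le r_{k,n}$;*

(ii) *$|y_n-x_{n+1}|\le\varepsilon|x_{n+1}-x_n|$;*

(iii) *if $X=\mathbb R$, then $x_{n+1}=x_n+\beta_n(y_n-x_n)$ with $\frac1{1+\varepsilon}\le\beta_n\le1$.*

*Proof.* The point $c_{k,n+1}$ lies on the segment from $c_{k,n}$ to $x_{n+1}$, within distance $r_{k,n}\le r_{k,n+1}$ of $x_{n+1}$. This proves (i). Consequently

$$|e_{k,n}|=(L_{k,n}-r_{k,n})_+\le|x_{n+1}-x_n|,$$

which gives (ii). On the real line, $e(\cdot\,;c_{k,n},r_{k,n})$ is nondecreasing and vanishes at $x_n$. Thus $e_{k,n}$ is a multiple of $x_{n+1}-x_n$ by a factor in $[0,1]$, and (iii) follows. $\square$

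Fix $q\in X$, put $\varphi(t)=|t-q|^p$, and choose a subgradient $\xi_n\in\partial\varphi(x_{n+1})$. Define the dissipated energy by

$$g_{k,n}=\tau_{k,n}\Big[\varphi(c_{k,n})+\varphi(x_{n+1})-2\varphi\Big(\frac{c_{k,n}+x_{n+1}}2\Big)\Big],\qquad G_N=\sum_{n=1}^N\sum_{2^k\le n}w_kg_{k,n},$$

and let $G=\sup_NG_N$. If $e_{k,n}\ne0$ and $|x_i-q|\le R$ for $1\le i\le n+1$, then $L_{k,n}\le2R$, and Lemma 2.2 gives

$$g_{k,n}\ge\frac{2|e_{k,n}|}{L_{k,n}}R^p\eta\Big(\frac{L_{k,n}}R\Big)\ge|e_{k,n}|\,R^{p-1}\eta\Big(\frac{L_{k,n}}R\Big). \tag{3.2}$$

**Lemma 3.2.** *The following inequalities hold:*

$$\varphi(x_{n+1})+\varepsilon\sum_{2^k\le n}w_k\langle e_{k,n},\xi_n\rangle\le\varphi(y_n), \tag{3.3}$$

$$\langle e_{k,n},\xi_n\rangle\ge\varphi(c_{k,n+1})-\varphi(c_{k,n})+g_{k,n}, \tag{3.4}$$

$$\varphi(x_{N+1})+\varepsilon G_N\le\varphi(x_1)+\varepsilon\sum_{2^k\le N}w_k\varphi(x_{2^k})+\sum_{n=1}^N\big(\varphi(y_n)-\varphi(x_n)\big). \tag{3.5}$$

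*Proof.* By (3.1), inequality (3.3) is the subgradient inequality at $y_n$. For (3.4), write $x=x_{n+1}$ and $c=c_{k,n}$. The subgradient inequality at the midpoint gives

$$\langle x-c,\xi_n\rangle\ge\varphi(x)-\varphi(c)+\Big[\varphi(c)+\varphi(x)-2\varphi\Big(\frac{c+x}2\Big)\Big].$$

Multiply by $\tau_{k,n}$ and use $\varphi(c_{k,n+1})-\varphi(c)\le\tau_{k,n}(\varphi(x)-\varphi(c))$, which holds by convexity. Finally, insert (3.4) into (3.3), sum over $n$, and discard the nonnegative terms $\varphi(c_{k,N+1})$. This yields (3.5). $\square$

Finite dissipation alone forces convergence, whatever the points $y_n$ are. To state this quantitatively, let

$$M=\sup_{n\ge1}|x_n-q|,\qquad V_\gamma=\sup_{1\le n_0<\dots<n_J}\Big(\sum_{l=1}^J|x_{n_l}-x_{n_{l-1}}|^\gamma\Big)^{1/\gamma}.$$

**Lemma 3.3.** *If $G<\infty$, then $\{x_n\}$ converges and*

$$M^p\le C\big(|x_1-q|^p+G\big), \tag{3.6}$$

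*where $C$ depends only on $X$ and $p$. If $X$ has power type $\sigma\ge\max\{p,2\}$ and $\gamma>\sigma$, then $V_\gamma^p$ satisfies the same bound, with $C$ depending also on $\sigma$ and $\gamma$.*

*Proof.* **Boundedness.** Consider an index $j$ such that $D:=D_j=|x_j-x_1|>|x_1-q|$. Then $|x_n-q|\le2D$ for $n\le j$. Put $s_n=|c_{0,n}-x_1|$. By Lemma 3.1(i),

$$s_1=0,\qquad s_n\le D_n,\qquad s_j\ge3D/4.$$

Let $i$ be the last index below $j$ with $s_i\le D/4$. Then $\sum_{n=i}^{j-1}|e_{0,n}|\ge D/2$, so either $|e_{0,i}|\ge D/4$ or $\sum_{i<n<j}|e_{0,n}|\ge D/4$. For $i<n<j$ we have $r_{0,n}\ge s_n/4>D/16$. In either case, the steps $n<j$ with $L_{0,n}\ge D/16$ have total displacement at least $D/4$. By (3.2),

$$G\ge w_0\,\frac D4\,(2D)^{p-1}\eta(1/32).$$

Every value $D_n$ has the form $D_j=|x_j-x_1|$ for some $j\le n$. Hence

$$D_\infty:=\sup_nD_n\le\max\{|x_1-q|,(CG)^{1/p}\},$$

and (3.6) follows.

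**Convergence.** We may assume $D_\infty>0$. Fix $k$. For large $n$ we have $r_{k,n}\ge2^{-k-3}D_\infty$. Thus (3.2), with $R=M$, bounds $|e_{k,n}|$ by a fixed multiple of $g_{k,n}$. It follows that $\sum_n|e_{k,n}|<\infty$, so $\{c_{k,n}\}_n$ converges. Lemma 3.1(i) now gives

$$\limsup_{i,j\to\infty}|x_i-x_j|\le2^{-k-1}D_\infty.$$

Since $k$ is arbitrary, $\{x_n\}$ is Cauchy.

**Variation.** Fix $n_0<\dots<n_J$ and consider a consecutive pair $i<j$ of these indices with $h=|x_j-x_i|>0$. Let $k\ge0$ be the least integer with $2^{-k-2}D_j\le h/4$. Since $h\le2D_j$ and $D_j\le2M$,

$$h/8\le2^{-k-2}D_j\le h/4,\qquad h\le2^{2-k}M. \tag{3.7}$$

We divide the pairs into three classes.

The first class consists of the pairs with $D_j>2D_i$. Their values $D_j$ more than double from one pair to the next. They therefore contribute at most $2(4M)^\gamma$ to $\sum h^\gamma$.

The second class consists of the other pairs with $i<2^k$. For these, $h\le4M/i$ by (3.7). They contribute at most $(4M)^\gamma\sum_ii^{-\gamma}$.

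For each remaining pair, level $k$ exists at time $i$ and $D_i\ge D_j/2$. By (3.7) and Lemma 3.1(i),

$$|c_{k,j}-c_{k,i}|\ge h/2,\qquad r_{k,n}\ge h/16\quad(i\le n<j).$$

Apply the first inequality of (3.2) with $R=M$ and $\eta(t)=ct^\sigma$. It gives $h^\sigma\le CM^{\sigma-p}\sum_{n=i}^{j-1}g_{k,n}$. Since $w_k$ decays only polynomially, (3.7) also gives $h^{\gamma-\sigma}\le Cw_kM^{\gamma-\sigma}$. Hence

$$h^\gamma\le CM^{\gamma-p}\sum_{n=i}^{j-1}w_kg_{k,n}.$$

The intervals $[i,j)$ are disjoint, so this class contributes at most $CM^{\gamma-p}G$.

Altogether, $V_\gamma^\gamma\le CM^{\gamma-p}(M^p+G)\le C(M^p+G)^{\gamma/p}$. Now use (3.6). $\square$

For $x_1,y_n\in E$ we apply (3.1) separately at each $\omega\in\Omega$. The function $x_{n+1}$ is strongly measurable, being a pointwise limit of Picard iterates. It belongs to $E$, because $|x_{n+1}-x_n|\le|y_n-x_n|/(1-\varepsilon)$ by Lemma 3.1(ii). For $q\in E$, the quantities $G$, $M$ and $V_\gamma$ become measurable functions on $\Omega$.

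**Theorem 3.4.** *Let $X$ be uniformly convex, $1<p<\infty$ and $E=L^p(\Omega;X)$. Let $\{x_n\}$ and $\{y_n\}$ be sequences in $E$ related by (3.1). Assume that for some $q\in E$ and some numbers $a_n\ge0$,*

$$\|y_n-q\|\le\|x_n-q\|+a_n\quad(n\ge1),\qquad a:=\sum_{n=1}^\infty a_n<\infty. \tag{3.8}$$

*Then $\{x_n\}$ and $\{y_n\}$ converge to a common limit, in norm and almost everywhere, and*

$$\Big\|\sup_{n\ge1}|x_n-q|\Big\|_{L^p}\le C\varepsilon^{-1/p}\big(\|x_1-q\|+a\big). \tag{3.9}$$

*If $X$ has power type $\sigma\ge\max\{p,2\}$, then for every $\gamma>\sigma$,*

$$\|V_\gamma\|_{L^p}\le C_\gamma\,\varepsilon^{-1/p}\big(\|x_1-q\|+a\big). \tag{3.10}$$

*Here $C$ depends only on $X$ and $p$, and $C_\gamma$ depends also on $\sigma$ and $\gamma$. In the scalar case, (3.10) holds for every $\gamma>\max\{p,2\}$.*

*Proof.* Put $R_N=\max_{1\le n\le N+1}\|x_n-q\|$. Apply (3.5) at each point and integrate. By (3.8), for $0\le n\le N$ and with $G_0=0$,

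$$\|x_{n+1}-q\|^p+\varepsilon\int_\Omega G_n\le\|x_1-q\|^p+\varepsilon R_N^p+pa(R_N+a)^{p-1}. \tag{3.11}$$

If $R_N>2^{p+1}pa$, the last term is at most $R_N^p/4$, and maximizing over $n$ gives $R_N^p\le2\|x_1-q\|^p$. So in all cases $R_N\le C(\|x_1-q\|+a)$. Returning to (3.11) and using monotone convergence, we obtain

$$\varepsilon\int_\Omega G\le C\big(\|x_1-q\|+a\big)^p.$$

In particular, $G<\infty$ almost everywhere. Lemma 3.3 gives almost everywhere convergence and, after integration, (3.9) and (3.10). Norm convergence follows from (3.9) by dominated convergence. Lemma 3.1(ii) gives the assertions about $\{y_n\}$. $\square$

When $a=0$, inequality (3.11) also shows that

$$\|x_n-q\|\le(1-\varepsilon)^{-1/p}\|x_1-q\|\le\tfrac43\|x_1-q\|. \tag{3.12}$$

The implicit equation in (3.1) may be solved inexactly, provided that the norms of the residuals are summable. One then replaces $y_n$ by the left side of that equation and enlarges $a_n$.

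**Theorem 3.5.** *Let $E$ be as in Theorem 3.4. Let $B:E\to2^E$ be m-accretive, let $I-\bar\mu A$ be nonexpansive, and assume that $\Theta=(A+B)^{-1}(0)\ne\emptyset$. For $x_0,x_1\in E$, define*

$$\begin{cases}
u_n=x_n+\theta_n(x_n-x_{n-1});\\
y_n=(1-\lambda_n)u_n+\lambda_nJ_{\mu_n}^B(I-\mu_nA)u_n;\\
x_{n+1}\text{ is obtained from }y_n\text{ by (3.1)},
\end{cases} \tag{3.13}$$

*where*

(i) $0<\mu\le\mu_n\le\bar\mu$;

(ii) $0<\lambda\le\lambda_n\le1$;

(iii) $\theta_n\ge0$ *and* $a:=\sum\theta_n\|x_n-x_{n-1}\|<\infty$.

*Then $\{x_n\}$ converges in norm and almost everywhere to a point $x^*\in\Theta$. Estimate (3.9), and (3.10) under its power type assumption, hold for every $q\in\Theta$.*

*Proof.* Put $K_n=J_{\mu_n}^B(I-\mu_nA)$. For $q\in\Theta$,

$$\|y_n-q\|\le\|u_n-q\|\le\|x_n-q\|+\theta_n\|x_n-x_{n-1}\|.$$

Thus Theorem 3.4 applies. Let $x^*$ be the common limit of $\{x_n\}$ and $\{y_n\}$. By (iii), $u_n\to x^*$, and then $K_nu_n\to x^*$ by (ii). Moreover,

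$$\mu_n^{-1}(u_n-K_nu_n)-Au_n\in B(K_nu_n).$$

Since $A$ is Lipschitz and $\mu_n\ge\mu$, the left side tends to $-Ax^*$. The graph of $B$ is closed, so $x^*\in\Theta$. $\square$

By Lemma 3.1(iii), the scalar case with $\theta_n=0$, $\lambda_n=1$ and $\mu_n=\mu$ has the form (1.2).

To obtain rates, we show that the auxiliary points can return only a small amount of energy once the iterates are close to $q$.

**Lemma 3.6.** *In the setting of Lemma 3.2, let $2^k\le m\le N$ and put $S=\sum_{n=m}^N\langle e_{k,n},\xi_n\rangle$.*

(i) *If $X=\mathbb R$, then $S\ge-\varphi(x_m)$.*

(ii) *If $p=2$, then $S\ge-33R^2$, where $R=\max_{m\le n\le N+1}|x_n-q|$.*

*Proof.* We omit the index $k$.

(i) The function

$$\psi_r(c)=\min_{|t-c|\le r}\varphi(t)=(|c-q|-r)_+^p$$

is convex in $c$, nonincreasing in $r$, and satisfies $\varphi'(c-r)\le\psi_r'(c)\le\varphi'(c+r)$. If $e_n\ne0$, then $x_{n+1}=c_{n+1}+r_n\operatorname{sgn}e_n$. Hence, for every $n$,

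$$\psi_{r_{n+1}}(c_{n+1})-\psi_{r_n}(c_n)\le\psi_{r_n}'(c_{n+1})\,e_n\le\varphi'(x_{n+1})\,e_n.$$

Summing gives $S\ge-\psi_{r_m}(c_m)\ge-\varphi(x_m)$.

(ii) Split the indices into an initial segment where $r_n\le4R$ and a final segment where $r_n>4R$. If the initial segment is nonempty, then $|c_m-q|\le5R$, so by (3.4) it contributes at least $-25R^2$.

On the final segment, put $s_n=|c_n-q|$. If $e_n\ne0$, then $L_n>4R$ and $s_n\ge L_n-R$, so

$$s_{n+1}\le s_n-\tau_n(s_n-R)\le s_n-|e_n|/2.$$

If $i$ is the first index of this segment, then $s_i\le r_i+R$. If $j$ is its last index with $e_j\ne0$, then $s_{j+1}\ge r_j-R\ge r_i-R$. Thus $\sum|e_n|\le4R$ on the segment. Since $|\xi_n|\le2R$, it contributes at least $-8R^2$. $\square$

Recall that $A+B$ is *metrically subregular* at $x^*\in\Theta$ if, for some $\kappa>0$ and all $z$ near $x^*$,

$$\operatorname{dist}(z,\Theta)\le\kappa\operatorname{dist}(0,Az+Bz).$$

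This holds, for instance, when $A+B$ is strongly accretive.

**Theorem 3.7.** *In Theorem 3.5, let $\theta_n=0$ and $\lambda\le\lambda_n\le1-\lambda$. Consider either the scalar case, or the abstract case with $\varepsilon\le\frac1{66}$.*

(i) *Let $\sigma=\max\{p,2\}$ in the scalar case. In the abstract case, assume that $X$ has power type $\sigma\ge2$. Then*

$$\sum_{n=1}^\infty\|x_n-K_nx_n\|^\sigma\le C\operatorname{dist}(x_1,\Theta)^\sigma,$$

*where $C$ depends only on $E$, $\sigma$ and $\lambda$.*

(ii) *If $A+B$ is metrically subregular at the limit $x^*$, then $\|x_n-x^*\|=O(b^n)$ for some $b\in(0,1)$.*

*Proof.* In the abstract case we may take $p=2$. Let $\eta$ be the function of Lemma 2.2 for the uniformly convex space $E$. Put $d_m=\operatorname{dist}(x_m,\Theta)$. Fix $m$, and choose $q$ in the closed convex set $\Theta$ with $\|x_m-q\|=d_m$. Let $\varrho=\sup_{n\ge m}\|x_n-q\|$, which is finite.

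Sum (3.3) from $m$ to $N$, apply Lemma 3.6 to level $k$ from the index $\max\{m,2^k\}$, and integrate. In both cases we obtain

$$\|x_{N+1}-q\|^p+\sum_{n=m}^N\big(\|x_n-q\|^p-\|y_n-q\|^p\big)\le d_m^p+\tfrac12\varrho^p.$$

The summands are nonnegative. Therefore $\varrho\le2d_m$, and their sum is at most $(2d_m)^p$. In particular,

$$\|x_n-x^*\|\le4d_m\qquad(n\ge m). \tag{3.14}$$

If $d_m=0$, the sequence is constant from $m$ on. Otherwise, write $y_n$ as a convex combination of $x_n$, $K_nx_n$ and their midpoint, with weight $2\lambda$ on the midpoint. By (2.1), the $n$th summand is at least $2\lambda(2d_m)^p\eta\big(\|x_n-K_nx_n\|/(2d_m)\big)$. Thus

$$\sum_{n\ge m}\eta\Big(\frac{\|x_n-K_nx_n\|}{2d_m}\Big)\le\frac1{2\lambda}. \tag{3.15}$$

Taking $m=1$ proves (i), since scalar $L^p$ has power type $\max\{p,2\}$.

For (ii), put $z_n=K_nx_n$. The vector $\mu_n^{-1}[(I-\mu_nA)x_n-(I-\mu_nA)z_n]$ belongs to $Az_n+Bz_n$ and has norm at most $\|x_n-z_n\|/\mu$. Since $z_n\to x^*$, there is $m_0$ such that

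$$d_n\le\kappa'\|x_n-K_nx_n\|\qquad(n\ge m_0),\qquad\kappa'=1+\kappa/\mu.$$

Choose an integer $\ell$ with $2\lambda\ell\,\eta(1/(4\kappa'))>1$. By (3.15), for every $m\ge m_0$ some $n\in[m,m+\ell)$ satisfies $\|x_n-K_nx_n\|\le d_m/(2\kappa')$, and hence $d_n\le d_m/2$. Repeating this argument and using (3.14) gives

$$\|x_n-x^*\|\le2^{2-j}d_{m_0}\qquad(n\ge m_0+j\ell).\qquad\square$$

Theorem 3.4 also allows operators to be applied in an arbitrary order.

**Corollary 3.8.** *Let $E$ be as in Theorem 3.4, and let $T_i:E\to E$ be continuous mappings such that $\|T_ix-q\|\le\|x-q\|$ for one common $q$ and all $x$ and $i$. Use (3.1) with $y_n=T_{i(n)}x_n$, where the indices $i(n)$ are arbitrary. Then $\{x_n\}$ converges in norm and almost everywhere to a common fixed point of the mappings used infinitely often.*

*Proof.* By Theorem 3.4, $\{x_n\}$ and $\{y_n\}$ have a common limit. Pass to the limit along the indices with $i(n)=i$. $\square$

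**Corollary 3.9.** *Let $E$ be as in Theorem 3.4, and let $T:E\to E$ be nonexpansive with a fixed point $q$. Use (3.1), taking for $y_n$ the point $z_{2^n}$ of Lemma 2.3 with $x=x_n$. Then $\{y_n\}$ converges in norm and almost everywhere to a fixed point of $T$, and*

$$\|y_n-Ty_n\|\le\frac{22\,\|x_1-q\|}{N_n},$$

*where $N_n$ is the total number of evaluations of $T$ used to produce $y_n$.*

*Proof.* Lemma 2.3 gives (3.8) with $a=0$. The estimate follows from that lemma, (3.12) and $N_n<2^{n+1}$. It shows that the limit is a fixed point. $\square$

This applies to (1.1) with $T=J_\mu^B(I-\mu A)$. For nonexpansive mappings, no deterministic method improves on the order $1/N$, even in Hilbert space [21].

## 4. Applications

Throughout this section, $p=2$ and $X$ is a Hilbert space. Thus $E$ is a Hilbert space.

**4.1. Variational inequality problem.** Let $C\subset E$ be nonempty, closed and convex. We seek $x\in C$ such that

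$$\langle Ax,z-x\rangle\ge0\qquad\text{for all }z\in C. \tag{4.1}$$

Theorem 3.4 involves no passage to weak limits. We can therefore apply it to Korpelevich's extragradient step [12] without assuming that $A$ is monotone or weakly continuous.

**Theorem 4.1.** *Let $A:E\to E$ be $L$-Lipschitz, and suppose that some $q\in C$ satisfies $\langle Az,z-q\rangle\ge0$ for all $z\in C$. Let $0<\mu<1/L$, and use (3.1) with*

$$z_n=P_C(x_n-\mu Ax_n),\qquad y_n=P_C(x_n-\mu Az_n).$$

*Then $\{x_n\}$ converges in norm and almost everywhere to a solution of (4.1).*

*Proof.* The projection inequalities for $y_n$ and $z_n$, together with the assumption on $q$, give

$$\begin{aligned}
\|y_n-q\|^2&\le\|x_n-q\|^2-\|x_n-y_n\|^2+2\mu\langle Az_n,z_n-y_n\rangle\\
&\le\|x_n-q\|^2-\|x_n-z_n\|^2-\|z_n-y_n\|^2+2\mu\langle Ax_n-Az_n,y_n-z_n\rangle\\
&\le\|x_n-q\|^2-(1-\mu^2L^2)\|x_n-z_n\|^2.
\end{aligned}$$

By Theorem 3.4, $\{x_n\}$ and $\{y_n\}$ have a common limit $x^*$. The last inequality then gives $\|x_n-z_n\|\to0$. Hence $x^*=P_C(x^*-\mu Ax^*)$, which is (4.1). $\square$

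**4.2. Convex minimization problem.** Let $E=L^2(\Omega)$. Let $F_1$ be convex with $L$-Lipschitz gradient, let $F_2$ be proper, convex and lower semicontinuous, and suppose that $F_1+F_2$ has a minimizer. By the Baillon–Haddad theorem, $I-(2/L)\nabla F_1$ is nonexpansive. Hence, for $0<\mu\le2/L$, Theorem 3.5 shows that

$$x_{n+1}=x_n+\beta_n\big(\operatorname{prox}_{\mu F_2}(x_n-\mu\nabla F_1(x_n))-x_n\big),$$

with $\beta_n$ determined by (3.1), converges to a minimizer in norm and almost everywhere. Here $1-\varepsilon\le\beta_n\le1$, with $\varepsilon$ as small as we wish. For $\beta_n\equiv1$ the conclusion is false, since the iteration then includes Hundal's alternating projections [11].

**4.3. An example for methods with scalar coefficients.** By a *span method* we mean a deterministic procedure with first query $v_1=0$ which, after observing $Av_1,\dots,Av_n$, chooses its next query and its next iterate subject to

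$$v_{n+1},\,x_{n+1}\in\operatorname{span}\{Av_1,\dots,Av_n\}.$$

The coefficients may depend on the observed functions in any way. The following proof combines Lemma 2.4 with the tridiagonal quadratics used for lower complexity bounds (see [20]).

**Theorem 4.2.** *For every span method on $L^2[0,2]$, there is a convex quadratic function $F$, with $1$-Lipschitz gradient $A$ and a unique minimizer, such that $\{x_n\}$ does not converge almost everywhere to that minimizer.*

*Proof.* Let $\{b_k\}_{k\ge1}$ be any orthogonal sequence of nonzero functions with $\sum\|b_k\|^2<\infty$. Put $s=\sum b_k$, and let $P$ be the orthogonal projection onto the closed span of the sequence. Define $\zeta_0=0$ and

$$\zeta_k(h)=\frac{\langle h,b_k\rangle}{\|b_k\|^2},\qquad \gamma_k=\frac14\min_{i\le k}\|b_i\|^2,$$

$$Q(h)=\sum_{k\ge1}\gamma_k\big(\zeta_k(h)-\zeta_{k-1}(h)\big)^2+\|h-Ph\|^2.$$

Since $2(\gamma_k+\gamma_{k+1})\le\|b_k\|^2$, we have $Q(h)\le\|h\|^2$. Also, $Q(h)=0$ only for $h=0$. Thus $F(x)=\frac12Q(x-s)$ has a $1$-Lipschitz gradient $A$ and the unique minimizer $s$.

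If $v\in\operatorname{span}\{b_1,\dots,b_{n-1}\}$, then $\zeta_k(v-s)=-1$ for all $k\ge n$. Only the first $n$ terms of $Q$ contribute to $Av$. Hence $Av$ lies in $\operatorname{span}\{b_1,\dots,b_n\}$ and does not depend on the later $b_k$. By induction, $x_{n+1}$ depends only on $b_1,\dots,b_n$.

Suppose that the method converges almost everywhere to the minimizer of every such $F$. Take $\{f_j\}$ from Lemma 2.4 and an orthonormal sequence $\{h_k\}$ in $L^2[1,2]$, and extend all these functions by zero. Put $S_j=f_1+\dots+f_j$ and $n_0=0$.

Assume that $b_k$ has been fixed for $k\le n_{j-1}$. Set $b_{n_{j-1}+1}=f_j$, and continue provisionally with $b_k=2^{-k}h_k$. The minimizer of this provisional problem equals $S_j$ on $[0,1]$. Hence there is $n_j>n_{j-1}$ such that

$$\operatorname{meas}\{t\in[0,1]:|x_{n_j+1}(t)-S_j(t)|>2^{-j}\}<2^{-j}. \tag{4.2}$$

Keep $b_1,\dots,b_{n_j}$ and pass to the next stage.

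The resulting sequence is orthogonal, and $\sum\|b_k\|^2\le1+\sum\|f_j\|^2$. Later choices do not affect $x_{n_j+1}$, so (4.2) holds for every $j$ in the final problem. By the Borel–Cantelli lemma, $x_{n_j+1}-S_j\to0$ almost everywhere on $[0,1]$. But $\{S_j\}$ diverges almost everywhere there, a contradiction. $\square$

**Remark 4.3.** With $B=0$, $f\equiv0$ and $x_0=x_1=0$, the algorithm of [1] is a span method for every choice of its parameters. So is (3.13), with $B=0$ and $x_0=x_1=0$, when $L^2[0,2]$ is treated as an abstract space. Each of them therefore fails to converge almost everywhere to the minimizer of some convex quadratic. The pointwise method (1.2), with $0<\mu\le2$, converges almost everywhere to the minimizer of every function $F$ of the kind considered in Theorem 4.2.
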